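# Covariate-free correlation matrices for longitudinal ordinal data

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we ask when a coded ordinal response with at least three categories can have one correlation matrix for all subjects, as is assumed in the theory of penalized generalized estimating equations (GEE). We consider models with unrestricted intercepts in which a single index moves the response monotonically from one end of the scale to the other. In this class, the within-occasion correlation matrix of a fixed coding is covariate-free if and only if the model has proportional odds and the coding is equivalent to the cumulative indicators. For this model and coding, with the common level of the linear predictors unrestricted, the attainable correlations between two occasions form an explicit polytope. The bivariate latent laws whose correlations are unaffected by time-constant covariates, for all thresholds, correspond exactly to tail copulas. Finally, with three categories, every other coding admits designs in which all constant working correlation matrices estimate some slope with arbitrarily low efficiency.

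**Keywords:** longitudinal ordinal data; generalized estimating equations; proportional odds; attainable correlations; tail copula; asymptotic efficiency

**Mathematics Subject Classification:** 62E10, 62H20, 62J12

## 1. Introduction

Ordinal scores recorded repeatedly on the same subjects are common in medical and social studies, and they are often analyzed by the GEE method of Liang and Zeger [1]. Wang [2] and Wang et al. [3] developed its theory for a diverging number of covariates. Chen and Yin [4] extended the penalized version to the cumulative logit model. They code each response by its category indicators and assume, in their condition (C4), one true correlation matrix $R_0$ for all subjects. For a scalar response, such an assumption concerns only the dependence between occasions. For an ordinal response, the diagonal blocks of $R_0$ are already dictated by the marginal model and the coding. It is therefore natural to ask for which models, codings and joint laws a common correlation matrix exists.

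Restrictions on correlations of discrete responses have a long history. Prentice [5] and Chaganty and Joe [6] studied the ranges allowed by given binary margins. For categorical responses, Lipsitz et al. [7] let the diagonal blocks depend on the subject. Touloumis et al. [8] showed that the parameter spaces of earlier association structures depend on the marginal model, and proposed local odds ratios instead. The closest work to ours is that of Kenward et al. [9] and Parsons et al. [10], who used the fact that cumulative indicators have covariate-free within-occasion correlations under proportional odds. Koike et al. [11] characterized correlations that are invariant under all common marginal transformations, which is a different requirement.

Our purpose is to determine what else is possible. With at least four categories, we classify the codings whose correlation matrix does not generically determine the category probabilities, even locally (Theorem 1). We then prove the converse of the fact used in [9, 10]: among monotone single-index families with unrestricted intercepts and full range, no other model and no other fixed coding has this property (Theorem 2). We are not aware of an earlier classification of this kind.

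For the remaining model and coding, we find all attainable correlation blocks between two occasions, when the difference of the linear predictors is bounded and their common level is unrestricted (Theorem 3). The conditions are strictly stronger than the binary bounds applied to each entry. We also find all bivariate latent laws whose correlations are unaffected by time-constant covariates, whatever the thresholds (Theorem 4). Lastly, for three categories, the worst-case loss of efficiency under any other coding is unbounded, even with the best constant working matrix (Theorem 5).

Section 2 introduces codings and the estimating equations. The results are stated in Section 3 and proved in Section 4. Section 5 works out a numerical example.

**Notation:** We write $I(\cdot)$ for an indicator, $\mathbf 1$ for a vector of ones and $\otimes$ for the Kronecker product. For functions $f$ and $g$, the relation $f\sim g$ means that $f=ag+b$ with $a\ne0$. The support of a vector is the set of indices of its nonzero entries.

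## 2. Preliminaries

### 2.1. Codings of an ordinal response

Let $Y$ take the values $1,\dots,q+1$, where $q\ge2$. Its distribution $\pi$ ranges over the open probability simplex $\mathcal S$, which has dimension $q$. Put $Z_r=I(Y\le r)$ and $\eta_r=P(Y\le r)$. The cumulative logit, or proportional odds, model is

$$\operatorname{logit}\eta_r=\phi_r+\theta,\qquad r=1,\dots,q,\tag{2.1}$$

where $\phi_1<\dots<\phi_q$, and $\theta=x_{ij}^T\delta$ for subject $i$ at occasion $j=1,\dots,m$. We write $o_r=e^{\phi_r}$, $o_0=0$ and $o_{q+1}=\infty$.

A *coding* is a vector $g=(g_1,\dots,g_q)^T$ of functions of $Y$ such that $1,g_1,\dots,g_q$ are linearly independent. Thus $g=CZ+\text{const}$, where $Z=(Z_1,\dots,Z_q)^T$ and $C$ is invertible. Let $R_g(\pi)$ be the correlation matrix of $g(Y)$.

Two codings are *equivalent* if their components agree up to order and the relation $\sim$. A coding equivalent to $Z$ is called *cumulative*. The *category coding* of [4] is $g_r=I(Y=r)$. For every $\pi$,

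$$\operatorname{Corr}(Z_r,Z_s)=\exp\{-|\operatorname{logit}\eta_r-\operatorname{logit}\eta_s|/2\}.\tag{2.2}$$

Under (2.1), therefore, $R_Z$ is the constant matrix $K=(e^{-|\phi_r-\phi_s|/2})$; see [9, 10].

### 2.2. Estimating equations with a constant working correlation

Let $G_i$ stack $g(Y_{i1}),\dots,g(Y_{im})$. Denote its mean by $\mu_i$ and the diagonal matrix of its variances by $A_i$. Let $D_i$ be the derivative of $\mu_i$ with respect to $(\phi,\delta)$. For a positive definite matrix $R$, the GEE are

$$\sum_iD_i^TV_i^{-1}(G_i-\mu_i)=0,\qquad V_i=A_i^{1/2}RA_i^{1/2}.\tag{2.3}$$

The category coding gives equation (2.4) of [4]. The sandwich covariance matrix is $H^{-1}MH^{-1}$, where

$$H=\sum_iD_i^TV_i^{-1}D_i,\qquad M=\sum_iD_i^TV_i^{-1}\operatorname{Cov}(G_i)V_i^{-1}D_i.$$

A *design* is a finite set of covariate values with positive weights, over which these sums are taken. When all responses are independent, the *efficiency* for a coefficient is its diagonal entry in the inverse Fisher information divided by its entry in $H^{-1}MH^{-1}$. Rescaling the weights does not change it.

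**Remark 1.** Equation (2.3) is unbiased for every coding and every $R$. Our question concerns whether $V_i$ can equal $\operatorname{Cov}(G_i)$ for all subjects, and what is lost when it cannot.

## 3. Existence of covariate-free correlation matrices

### 3.1. Correlations within an occasion

The first result involves no regression model.

**Theorem 1.** Let $q\ge3$. The Jacobian of $\pi\mapsto R_g(\pi)$ has rank less than $q$ throughout $\mathcal S$ if and only if, after a renumbering of the categories, $g$ is equivalent to

$$(Z_1-aZ_2,\ Z_2,\ \dots,\ Z_{q-1},\ Z_q-bZ_{q-1})\tag{3.1}$$

for some real $a,b$. For every other coding, $R_g$ is locally injective at almost every $\pi$.

Next, let $\mathcal F$ be a family of continuous curves $\theta\in\mathbb R\mapsto\pi(\theta)\in\mathcal S$ that satisfies two conditions:

(A1) Along each curve, every $\eta_r(\theta)$, $1\le r\le q$, is nondecreasing, with limit 0 at $-\infty$ and limit 1 at $+\infty$;

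(A2) Every point of $\mathcal S$ lies on some curve.

Condition (A2) expresses that the intercepts are unrestricted.

**Theorem 2.** Let $q\ge2$, assume (A1)–(A2), and fix a coding $g$. Then $R_g$ is constant along every curve of $\mathcal F$ if and only if $g$ is cumulative and every curve has the form

$$\operatorname{logit}\eta_r(\theta)=\phi_r+h(\theta),\qquad r=1,\dots,q,$$

where $\phi$ and $h$ may depend on the curve.

**Remark 2.** Consider a cumulative link model $\eta_r=F(\phi_r+\theta)$, with $F$ a continuous, strictly increasing distribution function on $\mathbb R$. The conclusion of Theorem 2 forces $\operatorname{logit}F$ to be affine. Hence no fixed coding works for the probit or complementary log-log link. None works for the adjacent-categories or continuation-ratio logit model either. In those models $\pi_2/\pi_3\to\infty$ as $\theta\to\infty$, whereas the limit is finite under proportional odds.

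Within model (2.1), one threshold vector and finitely many subjects already decide the question.

**Proposition 1.** Fix the thresholds in (2.1).

(1) For the category coding, distinct values of $\theta$ give distinct matrices $R_g$.

(2) If $R_g$ takes the same value at $4q-3$ distinct values of $\theta$, then $g$ is cumulative.

**Remark 3.** By the elementary part (1), a common $R_0$ as in [4] can exist with three or more categories only if, at each occasion, all subjects have the same linear predictor. Otherwise, $R_0$ in the variance formula of [4] must be read as depending on the subject.

### 3.2. Correlations between occasions

We now fix the thresholds in (2.1) and use the coding $Z$. Let $0\le D<\infty$. A $q\times q$ matrix $\rho$ is *$D$-attainable* if, whenever $|\theta_1-\theta_2|\le D$, some pair $(Y_1,Y_2)$ with margins (2.1) at $\theta_1,\theta_2$ satisfies

$$\operatorname{Corr}\{Z_r(Y_1),Z_s(Y_2)\}=\rho_{rs}\quad\text{for all }r,s.$$

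The same term applies to a full $mq\times mq$ correlation matrix, with $\max_j\theta_j-\min_j\theta_j\le D$. Time-constant covariates correspond to $D=0$.

Put $c_{rs}=\rho_{rs}\sqrt{o_ro_s}$ and $c^*_{rs}=\rho_{rs}/\sqrt{o_ro_s}$. Set $c_{rs}=0$ when an index is 0, and $c^*_{rs}=0$ when an index is $q+1$. For $1\le r,s\le q$, define

$$\begin{aligned}L_{rs}&=c_{rs}-c_{r-1,s}-c_{r,s-1}+c_{r-1,s-1},\\ U_{rs}&=c^*_{rs}-c^*_{r+1,s}-c^*_{r,s+1}+c^*_{r+1,s+1}.\end{aligned}$$

**Theorem 3.** The matrix $\rho$ is $D$-attainable if and only if, for all $1\le r,s\le q$,

$$L_{rs}\ge0,\qquad U_{rs}\ge0,\qquad \max\Big\{\sum_{l=1}^qL_{rl},\ \sum_{l=1}^qL_{lr}\Big\}\le e^{-D/2}(o_r-o_{r-1}).\tag{3.2}$$

We turn to the Kronecker structures of [10].

**Corollary 1.** Let $m\ge2$, and let $\Gamma$ be a symmetric $m\times m$ matrix with unit diagonal.

(1) If $\Gamma$ is exchangeable or AR-1 with parameter $\tau$, then $\Gamma\otimes K$ is $D$-attainable if and only if $0\le\tau\le e^{-D/2}$.

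(2) Given $m$ and a rational $\Gamma$, deciding whether $\Gamma\otimes K$ is 0-attainable is NP-hard under Turing reductions.

Part (2) is analogous to the hardness of correlation polytopes [12]. Unless P = NP, it excludes a polynomial-time extension of (3.2) to unstructured matrices with arbitrarily many occasions.

Ordinal data are often generated, as in [4, Section 5], from latent errors whose law does not depend on the covariates. A *tail copula* is a function $\Lambda$ on $[0,\infty)^2$ that is homogeneous of degree one, has nonnegative rectangle increments, and satisfies $0\le\Lambda(a,b)\le\min(a,b)$.

**Theorem 4.** Let $(\epsilon_1,\epsilon_2)$ have standard logistic margins, and let $Y_j\le r$ exactly when $\epsilon_j\le\phi_r+\theta$. The correlations between $Z(Y_1)$ and $Z(Y_2)$ are free of $\theta\in\mathbb R$, for every choice of thresholds, if and only if the copula of the errors is

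$$Q(u,v)=uv+\Lambda\{u(1-v),\,v(1-u)\}\tag{3.3}$$

for a tail copula $\Lambda$. Every tail copula yields a copula in this way, and $\Lambda(a,b)=\lim_{t\downarrow0}Q(ta,tb)/t$.

**Remark 4.** These laws are thus in bijection with the Pickands dependence functions of extreme value theory; see [13]. The choice $\Lambda=\tau\min(a,b)$ gives the positive Fréchet copulas that appear in [11]. The choice $\Lambda=\min(a,\tau b)$ gives consecutive values of the autoregressive logistic process of [14]. A copula without lower tail dependence, such as a nondegenerate Gaussian copula, has the form (3.3) only under independence.

### 3.3. Efficiency under other codings

For independent responses, the coding $Z$ with $R=I_m\otimes K$ turns (2.3) into the likelihood equations. Every coefficient then has efficiency one.

**Theorem 5.** Let $q=2$, $m\ge1$ and $\varepsilon>0$, and suppose that $g$ is not cumulative. There are parameters in (2.1) and a five-point design for two time-constant covariates with the following property. When all responses are independent, every positive definite $2m\times2m$ matrix $R$ gives at least one of the two slopes an efficiency below $\varepsilon$.

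**Remark 5.** The design is fixed before $R$ is chosen, so the loss cannot be removed by tuning $R$. We prove this statement only for three categories. It does not concern the subject-specific working matrices of [7, 8].

## 4. Proof of main results

To prove Theorem 1 we delete categories, which makes a coding redundant. We therefore define a *list*, on a set of at least three categories, to be a finite sequence of nonconstant functions $g_k$ that together with 1 span all functions.

A list is *degenerate* if, at every $\pi$ in the open simplex, all its correlations have derivative zero in some tangent direction $\dot\pi\ne0$. By analyticity, the correlation map of any other list has full rank almost everywhere. With $\Sigma_{kl}=\operatorname{Cov}(g_k,g_l)$, the condition on $\dot\pi$ says that

$$\dot\Sigma_{kl}=(e_k+e_l)\Sigma_{kl}\quad\text{for all }k,l,\tag{4.1}$$

for some numbers $e_k$.

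*The $e_k$ cannot have a common value $e$ on a spanning sublist.* Otherwise, (4.1) extends by bilinearity to all functions. Applied to two category indicators, whose covariance is $-\pi_r\pi_s$, it gives $\dot\pi_r/\pi_r+\dot\pi_s/\pi_s=2e$ for all $r\ne s$. Hence $\dot\pi=e\pi$, and $\sum_r\dot\pi_r=0$ forces $\dot\pi=0$.

We first establish two lemmas.

**Lemma 1.** Suppose that a list on at least four categories is degenerate. Delete one category and discard the functions that become constant. The resulting list is degenerate.

*Proof.* Let $r$ be the deleted category. Use as coordinates $h=\pi_r$ and the conditional distribution $\pi'$ on the other categories. Suppose that the reduced list is not degenerate. The correlations among its members are analytic in $(\pi',h)$ near $h=0$. At $h=0$, their Jacobian in $\pi'$ has full rank for almost every $\pi'$.

We construct one more function $\psi$ of the original correlations. If no function was discarded, choose a coding from the list and let $\psi$ be the determinant of its correlation matrix. The multinomial covariance determinant gives

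$$\psi=c\prod_s\pi_s\Big/\prod_k\operatorname{Var}(g_k),\qquad c>0.$$

If some $g_k$ was discarded, then $g_k\sim I(Y=r)$. Choose a retained $g_l$ and put

$$\psi=\operatorname{Corr}(g_k,g_l)^2=\frac{h(1-h)\{g_l(r)-E_{\pi'}g_l\}^2}{\operatorname{Var}(g_l)}.$$

In both cases, $\psi$ is analytic near $h=0$ and vanishes identically at $h=0$. For almost every $\pi'$, its derivative in $h$ is nonzero there.

The joint Jacobian of $\psi$ and the retained correlations is thus block triangular and of full rank at some $(\pi',0)$. It still has full rank for small $h>0$, which contradicts degeneracy. □

**Lemma 2.** A degenerate list has no minimal linear dependence, modulo constants, among three or more of its members.

*Proof.* Let $\sum_{k\in J}a_kg_k=\text{const}$ be such a dependence, with $1,2\in J$. Differentiate $\sum_{k\in J}a_k\Sigma_{kl}=0$ in a direction satisfying (4.1). This gives $\sum_{k\in J}a_ke_k\Sigma_{kl}=0$ for all $l$, so $\sum_{k\in J}a_ke_kg_k$ is constant. By minimality, the $e_k$ with $k\in J$ are equal.

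Consequently, (4.1) remains true when $g_1+g_2$ is appended to the list, and the enlarged list is degenerate. Choose three categories on which $1,g_1,g_2$ are linearly independent. By Lemma 1, the restriction of the enlarged list to these categories is degenerate.

On these categories, $g_1,g_2,g_1+g_2$ are minimally dependent. The first paragraph gives $e_1=e_2$, which is impossible because $g_1,g_2$ form a spanning sublist. □

**Proof of Theorem 1.** Define $v_r\in\mathbb R^q$ by $I(Y=r)=v_r^Tg+\text{const}$. These $q+1$ vectors span $\mathbb R^q$ and sum to zero, so any $q$ of them are independent. We have $\Sigma v_r=\pi_r\{g(r)-Eg\}$ and $\sum_rg(r)v_r^T=I_q$. It follows that

$$\Sigma^{-1}=\sum_{r=1}^{q+1}v_rv_r^T/\pi_r.\tag{4.2}$$

For the coding (3.1), this matrix is tridiagonal. Hence $R_g$ is a smooth function of $q-1$ partial correlations, and its Jacobian has rank less than $q$.

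Conversely, suppose that $g$ is degenerate.

*Step 1: a graph.* After category $r$ is deleted, the only dependence among the $g_k$, modulo constants and up to a factor, has coefficient vector $v_r$. By Lemmas 1 and 2, the support of $v_r$ has at most two elements.

Regard the distinct two-element supports as the edges of a graph on $\{1,\dots,q\}$, and let $\nu$ be their number. The graph is connected, since otherwise a proper subcollection of the $v_r$ would sum to zero. Thus $\nu\ge q-1$.

Let $\mathcal L$ be the span of the matrices $v_rv_r^T$. They are independent, as is seen in the basis $v_1,\dots,v_q$. The subspace $\mathcal L_0$ of diagonal matrices in $\mathcal L$ therefore has dimension $q+1-\nu$.

*Step 2: the graph is a tree.* Write $P(w)=\sum_rw_rv_rv_r^T$ and $E=\operatorname{diag}(e_k)$. By (4.1), the derivative of $\Sigma^{-1}$ is $-(E\Sigma^{-1}+\Sigma^{-1}E)$. By (4.2), for each positive $w$ there is thus a nonscalar diagonal $E$ with

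$$EP(w)+P(w)E\in\mathcal L.\tag{4.3}$$

We may normalize $E$ to have trace zero and norm one. By compactness, the assertion extends to all nonnegative $w$.

Suppose that $\nu\ge q$. Choose a set $\mathcal T$ of $q-1$ categories whose supports form a spanning tree. At most one edge is the support of two categories. If there is such an edge, include one of these two categories in $\mathcal T$.

Apply (4.3) with $w$ the indicator of $\mathcal T$. If $v_r$ has support $\{k,l\}$, then

$$Ev_rv_r^T+v_rv_r^TE=(e_k+e_l)v_rv_r^T+(e_k-e_l)N_r,$$

where $N_r$ is diagonal, with $v_{rk}^2$ in position $k$, $-v_{rl}^2$ in position $l$, and zeros elsewhere. Hence $N=\sum_{r\in\mathcal T}(e_k-e_l)N_r$ belongs to $\mathcal L_0$. Successive removal of leaves shows that the $N_r$ are independent. Since $E$ is nonscalar, $N\ne0$.

It follows that $\nu=q$. Then $\mathcal L_0$ is spanned by one of two matrices:

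- $v_sv_s^T$, where $v_s$ has a singleton support;
- $v_sv_s^T+cv_rv_r^T$, where $r\in\mathcal T$ and $s\ne r$ have the same support.

In either case $s\notin\mathcal T$. Take $\xi\ne0$ orthogonal to all $v_r$ with $r\in\mathcal T$. Then $\xi^TN_r\xi=0$ for these $r$, so $\xi^TN\xi=0$, and hence $v_s^T\xi=0$. Now $q$ independent vectors are orthogonal to $\xi$, a contradiction. Therefore $\nu=q-1$.

*Step 3: the tree is a path.* Choose one category for each edge, so that two categories remain. Since $\sum_rv_r=0$, each vertex belongs to at least two supports. Every leaf must therefore belong to the support of a remaining category. As $q\ge3$, such a support contains at most one leaf. The tree thus has exactly two leaves.

Number its vertices $1,\dots,q$ along the path. Number the categories so that $v_r$ has support $\{r-1,r\}$ for $2\le r\le q$, while $v_1$ and $v_{q+1}$ are supported in $\{1,2\}$ and $\{q-1,q\}$. For $2\le r\le q-1$, the vector

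$$v_1+\dots+v_r=-(v_{r+1}+\dots+v_{q+1})$$

is supported on $\{r\}$, so $g_r\sim Z_r$. Since $v_{11}\ne0$, the identity $Z_1=v_{11}g_1+v_{12}g_2+\text{const}$ gives $g_1\sim Z_1-aZ_2$. The other end is treated in the same way, and (3.1) follows.

For any other coding, the Jacobian has rank $q$ almost everywhere. The inverse function theorem then gives local injectivity. □

**Proof of Theorem 2.** By (2.2), it suffices to show that constancy of $R_g$ along the curves forces $g$ to be cumulative.

First let $q=2$. Put $a_{rs}=\{g_1(r)-g_1(s)\}\{g_2(r)-g_2(s)\}$ and $\varrho=\operatorname{Corr}(g_1,g_2)$. Then $\varrho/\sqrt{1-\varrho^2}$ is a fixed positive multiple of

$$J(\pi)=\frac{a_{12}\pi_1\pi_2+a_{13}\pi_1\pi_3+a_{23}\pi_2\pi_3}{\sqrt{\pi_1\pi_2\pi_3}}.$$

This function is bounded on the set where the two smallest coordinates of $\pi$ are equal. If $a_{12}\ne0$, it is unbounded near $(1/2,1/2,0)$. The curve through a sufficiently close point never meets that set, so $\pi_3$ remains its smallest coordinate. This contradicts (A1). Thus $a_{12}=0$, and likewise $a_{23}=0$. One component of $g$ is therefore equivalent to $Z_2$ and the other to $Z_1$.

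Now let $q\ge3$. A nonconstant curve passes through every point, so $R_g$ is nowhere locally injective. We may use the numbering and the form (3.1) given by Theorem 1. Call a category *extreme* if it is lowest or highest in the original order. Every curve approaches the point masses at both extreme categories.

A category $r$ with $3\le r\le q-1$ is not extreme, because $\operatorname{logit}\eta_r-\operatorname{logit}\eta_{r-1}$ is constant along each curve.

To examine categories 1 and 2, put $t=\eta_1/\eta_2$. The variable $Z_1-tZ_2$ is uncorrelated with $Z_2$ and has variance $\eta_2t(1-t)$. For $\varrho=\operatorname{Corr}(Z_1-aZ_2,Z_2)$, this gives

$$\frac{\varrho}{\sqrt{1-\varrho^2}}=\frac{(t-a)\sqrt{1-\eta_2}}{\sqrt{t(1-t)}}.$$

The right side is bounded on $\{t=1/2\}$. If $a\ne0$, it is unbounded as $t\to0$ with $\eta_2$ fixed. Some curve then stays in $\{t<1/2\}$, so category 1 is not extreme. Similarly, category 2 is not extreme unless $a=1$.

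Thus at most one of the categories $1,2$ is extreme, and the same holds for $q,q+1$. Each pair must then contain exactly one. Interchanging the labels 1 and 2 replaces $a$ by $1-a$, and similarly at the other end. We may therefore assume that $a=b=0$ and that $1,q+1$ are extreme. After a reversal if necessary, category 1 is the originally lowest one.

By (2.2), every curve has proportional odds in the new numbering. Its function $h=\operatorname{logit}\eta_1-\phi_1$ is nondecreasing and maps onto $\mathbb R$. By (A2), we can choose a curve with arbitrarily large threshold gaps. As $\theta$ increases, this curve puts mass greater than $2/3$ successively on $q+1,q,\dots,1$. The monotonicity in (A1) forces the original labels to decrease along this sequence. Hence the two numberings coincide. □

**Proof of Proposition 1.** Put $\lambda=e^\theta$. For the category coding,

$$\operatorname{Corr}(g_1,g_2)^2=\frac{\pi_1\pi_2}{(1-\pi_1)(1-\pi_2)}=\frac{o_1(o_2-o_1)}{\lambda^{-2}+2o_1\lambda^{-1}+o_1o_2}.\tag{4.4}$$

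This is strictly increasing in $\lambda$, which proves (1).

For (2), write $g=CZ+\text{const}$. Then

$$\Sigma_{kl}=\lambda\sum_{r,s}\frac{C_{kr}C_{ls}\min(o_r,o_s)}{(1+\lambda o_r)(1+\lambda o_s)}.$$

Thus $p_{kl}=\lambda^{-1}\Sigma_{kl}\prod_r(1+\lambda o_r)^2$ is a polynomial of degree at most $2q-2$. At $\lambda=-1/o_r$, it equals $C_{kr}C_{lr}$ times a nonzero factor that does not depend on $k,l$.

Let $k\ne l$, and let $\varrho\in(-1,1)$ be the common value of $\operatorname{Corr}(g_k,g_l)$. The polynomial $p_{kl}^2-\varrho^2p_{kk}p_{ll}$ has $4q-3$ roots, so it vanishes identically. Evaluation at $-1/o_r$ gives $C_{kr}C_{lr}=0$. Each column of the invertible matrix $C$ therefore has exactly one nonzero entry, and $g$ is cumulative. □

**Proof of Theorem 3.** Interpolate the values $c_{rs}$ bilinearly on the grid $(o_r,o_s)$, $0\le r,s\le q$. Extend the result to a function $f$ on $[0,\infty)^2$ that is constant in each variable beyond $o_q$. On the cell $(r,s)$, by which we mean $[o_{r-1},o_r]\times[o_{s-1},o_s]$, write

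$$f(a,b)=\alpha+\beta a+\gamma b+\kappa ab.$$

For $r,s\le q$, the coefficient $\kappa$ of cell $(r,s)$ is a positive multiple of $L_{rs}$. It is zero on the other cells. Moreover, $f(a,b)/(ab)$ is bilinear in $(1/a,1/b)$ on each cell, with corner values $c^*$. Hence the coefficient $\alpha$ of cell $(r+1,s+1)$ is a positive multiple of $U_{rs}$. It is zero on the cells adjoining the axes.

Put $\lambda_j=e^{\theta_j}$, $u=\lambda_1a/(1+\lambda_1a)$ and $v=\lambda_2b/(1+\lambda_2b)$. The margins and $\rho$ force the joint distribution function, at the grid points, to equal

$$uv+\sqrt{\lambda_1\lambda_2}\,f(a,b)(1-u)(1-v).$$

This expression has the correct boundary values and is bilinear in $(u,v)$ on each cell. With $z=\sqrt{\lambda_1\lambda_2}$ and $t=\sqrt{\lambda_2/\lambda_1}$, its rectangle increments are

$$P(Y_1=r,Y_2=s)=\pi_r(\theta_1)\pi_s(\theta_2)\,\{1+\alpha z+\kappa/z-\beta t-\gamma/t\}.\tag{4.5}$$

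Attainability means that these numbers are nonnegative for all $z>0$ and $e^{-D/2}\le t\le e^{D/2}$.

*Necessity.* Letting $z\to\infty$ and $z\to0$ gives $\alpha\ge0$ and $\kappa\ge0$. On cell $(r,q+1)$, we have $\gamma=\kappa=0$ and $\beta=\sum_lL_{rl}/(o_r-o_{r-1})$. Taking $t=e^{D/2}$ and $z\to0$ gives the row bound in (3.2). The column bound follows by symmetry.

*Sufficiency.* Under (3.2), $\alpha,\kappa\ge0$, so we need only show that $\beta t+\gamma/t\le1$. The derivative $\partial f/\partial a$ is continuous and nondecreasing in $b$, and its final value is at most $e^{-D/2}$. On each cell it equals $\beta+\kappa b$. Together with the symmetric statement, this yields

$$\beta\le e^{-D/2},\qquad\gamma\le e^{-D/2},\qquad f(a,b)\le e^{-D/2}\min(a,b).$$

The required inequality follows if $\beta\le0$ or $\gamma\le0$. If both are positive, then at an interior point of the cell,

$$(\beta t+\gamma/t)\min(a/t,bt)\le\beta a+\gamma b\le f(a,b)\le\min(a/t,bt).$$

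This proves the inequality in the remaining case. □

**Remark 6.** If the linear predictors are confined to any other set, bounded or not, the exact criterion is the nonnegativity of (4.5) on that set.

**Proof of Corollary 1.** (1) For $\rho=\tau K$, both $L$ and $U$ are $\tau$ times a positive diagonal matrix, and $L_{rr}=\tau(o_r-o_{r-1})$. Hence $\tau K$ is $D$-attainable exactly when $0\le\tau\le e^{-D/2}$. This proves necessity.

For sufficiency, let $\tilde Z_j$ be $Z(Y_j)$ with its components standardized. These components span the centered functions of $Y_j$. A pair with cross-correlation $\tau K$ therefore satisfies $E(\tilde Z_2\mid Y_1)=\tau\tilde Z_1$. Joining such pairs in a Markov chain gives the AR-1 structure.

For the exchangeable structure, introduce $Y_0$ with $\theta_0$ equal to the midrange of the $\theta_j$. The block $\sqrt\tau K$ is $(D/2)$-attainable. Give each pair $(Y_0,Y_j)$ this block, and make $Y_1,\dots,Y_m$ conditionally independent given $Y_0$. Their cross-correlations are then $\tau K$.

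(2) The set $\mathcal C$ of admissible $\Gamma$ is compact and convex. For each partition of the occasions, it contains the matrix with ones within blocks and zeros between them: take responses that are equal within blocks and independent across blocks. In the coordinates above the diagonal, $\mathcal C$ thus contains the standard simplex.

For a convex body with known inner and outer balls, a membership oracle allows a linear function to be minimized to any prescribed accuracy in polynomial time [15, Section 4.3]. It therefore suffices to show that such minimization over $\mathcal C$ is NP-hard.

Take an instance $a_3,\dots,a_m$ of the NP-complete problem PARTITION [16], with positive integer entries and even sum $2A$. Set $b_1=b_2=1-4A$ and $b_j=4a_j$ for $j\ge3$. If the instance splits into equal halves, adjoin occasion 1 to one half and occasion 2 to the other. The resulting partition matrix gives $b^T\Gamma b=2$.

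Suppose that there is no such split. At $\theta=-\phi_1$, every $\Gamma\in\mathcal C$ is the covariance matrix of the signs $S_j=2Z_1(Y_j)-1$, which have mean zero. If $S_1=S_2$, then $b^TS\equiv2\pmod4$. Otherwise, $b^TS$ is a nonzero multiple of 4. Hence $b^T\Gamma b\ge4$ throughout $\mathcal C$, and approximate minimization decides the instance. □

**Proof of Theorem 4.** Define $\Lambda$ to be zero on the axes, and elsewhere by

$$P(\epsilon_1\le\log a,\ \epsilon_2\le\log b)=\frac{ab+\Lambda(a,b)}{(1+a)(1+b)}.\tag{4.6}$$

The correlation of the two events is $\Lambda(a,b)/\sqrt{ab}$. Since $q\ge2$, any two real numbers occur among some thresholds. The required invariance is therefore equivalent to homogeneity of $\Lambda$. In that case (4.6) is (3.3), and

$$\Lambda(a,b)=\lim_{t\downarrow0}t^{-1}P\{\epsilon_1\le\log(ta),\ \epsilon_2\le\log(tb)\}.$$

Thus $\Lambda$ is a tail copula. Since copulas are Lipschitz, the limit also equals $\lim_{t\downarrow0}Q(ta,tb)/t$.

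Conversely, take a tail copula $\Lambda$ and any finite grid of thresholds. Put $\rho_{rs}=\Lambda(o_r,o_s)/\sqrt{o_ro_s}$. Then $c_{rs}=\Lambda(o_r,o_s)$ and, by homogeneity, $c^*_{rs}=\Lambda(1/o_s,1/o_r)$. Hence $L$ and $U$ have nonnegative entries. For $a<a'$, the difference $\Lambda(a',b)-\Lambda(a,b)$ is nondecreasing in $b$, with limit

$$(a'-a)\lim_{b\to\infty}\Lambda(1,b)\le a'-a.$$

The same holds in the other variable, so (3.2) is satisfied with $D=0$. By Theorem 3, the function (3.3) gives nonnegative mass to every cell of every finite grid. It has uniform margins and is therefore a copula. □

**Proof of Theorem 5.** *Step 1: reductions.* Some column of $C$ has two nonzero entries. Reversing the categories if necessary and rescaling the components, we may assume that

$$g_k=Z_1+c_kZ_2,\qquad k=1,2,\qquad c_1\ne c_2.$$

With time-constant covariates, the standardized residual at occasion $j$ enters (2.3) through the sum $\Omega_j$ of the $2\times2$ blocks in the $j$th block column of $R^{-1}$. Replace every $\Omega_j$ by their average $\Omega$, which is positive definite. This preserves $H$. By independence and convexity, it can only decrease $M$ in the positive semidefinite order. It is therefore enough to treat $m=1$ with an arbitrary positive definite working precision $\Omega$ of trace one.

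For a covariate value $x$, put $X=(I_2,\mathbf 1x^T)$ and $N=\operatorname{diag}\{\eta_r(1-\eta_r)\}$. Let $\sigma$ be the diagonal matrix of standard deviations of $g$. Up to a common factor, the estimating function is

$$X^TW^{-1}N^{-1}(Z-\eta),\qquad W=N^{-1}C^{-1}\sigma\operatorname{adj}(\Omega)\,\sigma C^{-T}N^{-1}.\tag{4.7}$$

Thus $H^{-1}MH^{-1}$ is the covariance matrix of generalized least squares with errors $N^{-1}(Z-\eta)$ and working covariance $W$.

*Step 2: the design.* For $0<t<1$, let $\ell_k=(t+c_k)/\sqrt{t+c_k^2}$. The equality $\ell_1^2=\ell_2^2$ is equivalent to

$$(1-c_1)^2(t+c_2^2)=(1-c_2)^2(t+c_1^2).$$

Since $c_1\ne c_2$, this holds for at most one $t$. Fix $t<\min(1,\varepsilon/8)$ with $\ell_1\ne\ell_2$.

For small $h>0$, take $o_1=th$, $o_2=1/h$, $e^{\delta_1}=1/(th)$ and $\delta_2=0$. The design has two groups.

- Group A has $x_1=1$ and weight $n_A=1/(th^2)$. Weight $1/(2t)$ is placed on each of $x_2=\pm1$, and the rest on $x_2=0$. Here $\eta_1=1/2$ and $1-\eta_2=th^2\{1+o(1)\}$.
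- Group B has $x_1=0$ and weight $n_B=1/h$, divided equally between $x_2=\pm1$. Here $\eta_1=th\{1+o(1)\}$ and $1-\eta_2=h\{1+o(1)\}$.

By the balance in $x_2$, the matrices $H$, $M$ and the Fisher information are block diagonal between $\delta_2$ and $(\phi,\delta_1)$.

Suppose that the theorem fails. Then there are $h\to0$ and matrices $\Omega$ for which both efficiencies are at least $\varepsilon$. Along a subsequence, $\Omega$ converges to a positive semidefinite matrix $\Omega_\infty$ of trace one.

*Step 3: the case $\mathbf 1^T\Omega_\infty\mathbf 1>0$.* Let $(T_1,T_2)$ be the difference between the two group means in the linear model (4.7). Then

$$\operatorname{Var}T_r=\frac1{n_A(N_A)_{rr}}+\frac1{n_B(N_B)_{rr}},$$

so $\operatorname{Var}T_1\to1/t$ and $\operatorname{Var}T_2\to2$. Put $\bar W=W_A/n_A+W_B/n_B$. After $\phi$ is eliminated, the least squares estimator of $\delta_1$ is

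$$(1-\omega)T_1+\omega T_2,\qquad\omega=\frac{\bar W_{11}-\bar W_{12}}{\bar W_{11}-2\bar W_{12}+\bar W_{22}}.$$

We have $\sigma_A\to I_2/2$ and $\sigma_B=O(\sqrt h)$, so (4.7) gives $\bar W_{11}=O(1)$. The second row of $C^{-1}$ is proportional to $u^T=(1,-1)$, and $u^T\operatorname{adj}(\Omega)u=\mathbf 1^T\Omega\mathbf 1$. Group A therefore contributes a term of exact order $h^{-2}$ to $\bar W_{22}$.

Since $\bar W_{12}^2\le\bar W_{11}\bar W_{22}$, we obtain $\omega\to0$. The variance of the estimator thus tends to $1/t$, while the optimal variance is at most $\operatorname{Var}T_2$. The efficiency for $\delta_1$ has upper limit at most $2t<\varepsilon$.

*Step 4: the case $\mathbf 1^T\Omega_\infty\mathbf 1=0$.* Now $\Omega_\infty=uu^T/2$, with $u$ as above. Put $d=\sigma^{-1}CN\mathbf 1$. A unit of weight at $x_2=\pm1$ contributes

$$d^T\Omega d,\qquad d^T\Omega R_g\Omega d,\qquad d^TR_g^{-1}d=\sum_r\frac{(\partial\pi_r/\partial\theta)^2}{\pi_r}$$

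to the $\delta_2$ entries of $H$, $M$ and the Fisher information. Denote the group totals by $H_A,M_A,J_A$ and $H_B,M_B,J_B$.

We have $d_A\to\mathbf 1/2$ and $h^{-1/2}d_B\to(\ell_1,\ell_2)^T$. Consequently,

$$H_A,M_A\to0,\qquad H_B\to(\ell_1-\ell_2)^2/2>0.$$

Direct substitution also gives $J_A\to1/(4t)$ and $J_B\to1+t$. By the Cauchy–Schwarz inequality, $H_B^2\le M_BJ_B$. The variance $(M_A+M_B)/(H_A+H_B)^2$ therefore has lower limit at least $1/(1+t)$, while the optimal variance is at most $1/J_A$. The efficiency for $\delta_2$ has upper limit at most $4t(1+t)<\varepsilon$.

Both cases contradict the choice of the sequence. □

## 5. Numerical illustration

We take three categories with $\phi_1=-\log3$ and $\phi_2=\log3$, so that $\pi=(1/4,1/2,1/4)$ at $\theta=0$. For comparison, we use the adjacent-categories model $\pi\propto(e^{2\theta},2e^\theta,1)$, which passes through the same point. Table 1 is computed from (2.2) and (4.4). The correlation of the category indicators varies widely over a moderate range of the linear predictor.

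**Table 1.** Within-occasion correlation of the two coded components.

| Model and coding | $e^\theta=1/9$ | $1/3$ | $1$ | $3$ | $9$ |
|---|---|---|---|---|---|
| Proportional odds, category | −0.101 | −0.272 | −0.577 | −0.816 | −0.905 |
| Adjacent categories, cumulative | 0.208 | 0.293 | 0.333 | 0.293 | 0.208 |
| Proportional odds, cumulative | 0.333 | 0.333 | 0.333 | 0.333 | 0.333 |

For the same thresholds and $D=0$, consider a cross-correlation block with diagonal entries $x$ and off-diagonal entries $y$. The binary bounds, applied separately to each entry for all $\theta$, allow the rectangle $0\le x\le1$, $0\le y\le1/3$. Theorem 3 gives the exact region

$$x/3\le y\le\min(5x/3,\ 1/3).$$

This is the triangle with vertices $(0,0)$, $(1/5,1/3)$ and $(1,1/3)$, which covers 40% of the rectangle. In particular, no nonzero multiple of the identity is attainable.
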